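# Regularized Regression with Prescribed Clustering Radii: The Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *ordered weighted ℓ₁* (OWL) norms give equal coefficients to any two covariates that lie within a certain radius of each other. We ask what this guarantee costs if it is required only along the edges of a connected graph, with a separate radius for each edge. The guarantee must hold for all designs, responses and regularization parameters. The regularizer is fixed in advance and may be any nonnegative, coercive, lower semicontinuous function vanishing at the origin. We show that a greedy merging algorithm computes the largest $F$ such that every regularizer with the guarantee dominates $F\|\cdot\|_1$, and that a hierarchically weighted OSCAR penalty attains this price. For equal radii, the price does not depend on the graph, and ordinary OSCAR attains it. On the complete graph, giving one pair a positive radius and the others radius zero costs more than a third as much as giving that radius to all pairs. For the mean absolute error loss and Gaussian designs, $O(s\log p)$ samples give small prediction error for $s$-sparse signals, up to the noise level, if $F\sqrt s$ is small. If $F\sqrt s\ge2$, no sample size does so for all such signals.

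## 1 Introduction

When two covariates are nearly identical, the data say little about how to divide a coefficient between them, and one may want the estimator to give them equal shares. Bondell and Reich (2008) designed the OSCAR penalty for this purpose. Figueiredo and Nowak (2016) proved that OSCAR, like every OWL norm with strictly decreasing weights, ties any two columns that are close enough, whatever the other columns are. They traced this to a property they called *strong Schur convexity*.

The radius in their theorem is the smallest gap between consecutive weights. With $p$ covariates, it is at most $1/(p-1)$ times the largest weight. This looks wasteful, because one often knows that only neighbours in a sequence, an image or a gene network are likely to be strongly correlated, and some pairs may matter more than others. It is therefore natural to ask: *which radii can be guaranteed for which pairs, and how heavy must the regularizer be?*

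We answer this question without assuming convexity or symmetry. The contributions are as follows.

a) We prove a converse of the OWL clustering theorems. For both the squared and the absolute error loss, the guarantee is equivalent to a midpoint form of strong Schur convexity.

b) For every connected graph and every choice of radii, we compute exactly how much $\ell_1$ shrinkage the guarantee forces, and we construct a penalty that attains this amount.

c) For the absolute error loss and Gaussian designs, we show that this amount determines, up to a constant factor, the sparsity levels at which estimation remains possible.

The paper is theoretical and reports no experiments.

**Notation**

We write $[p]=\{1,\dots,p\}$, with $p\ge2$. The columns of $A\in\mathbb R^{n\times p}$ are $a_1,\dots,a_p$, the canonical basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. For $S\subseteq[p]$, the vector $P_Sx$ is obtained from $x$ by replacing the entries in $S$ with their mean. For $\sigma=\pm1$, $P^\sigma_{ij}$ is the orthogonal projection onto $\{x:x_i=\sigma x_j\}$.

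### 1.1 Definitions and Problem Formulation

A *regularizer* is a lower semicontinuous function $\Omega:\mathbb R^p\to[0,\infty)$ with $\Omega(0)=0$ and bounded sublevel sets. For $\lambda>0$, both of the following problems then have solutions:

$$\min_x\ \tfrac12\|Ax-y\|_2^2+\lambda\,\Omega(x),\tag{1}$$

$$\min_x\ \|Ax-y\|_1+\lambda\,\Omega(x).\tag{2}$$

Fix $i\ne j$, a sign $\sigma$, and $\Delta\ge0$. For (1) and (2), respectively, consider the conditions

$$\|y\|_2\,\|a_i-\sigma a_j\|_2\le\lambda\Delta,\qquad\qquad\|a_i-\sigma a_j\|_1\le\lambda\Delta.\tag{3}$$

We say that $\Omega$ *ties $\{i,j\}$ with sign $\sigma$ at radius $\Delta$* if, for all $n,A,y,\lambda$ satisfying (3), the problem has a solution with $\hat x_i=\sigma\hat x_j$. Theorem 2.1 shows that this notion is the same for the two losses, and that every solution is tied when (3) is strict. Radius zero is a requirement only on identical or opposite columns.

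Now fix a connected graph $G=([p],E)$ and a radius $\Delta_{ij}\ge0$ for each edge. A regularizer is *admissible* if it ties every edge, with both signs, at its radius. It may depend on the graph and the radii, but not on $A$ or $y$. The *price* of the radii is

$$F=\sup\{c:\ \Omega(x)\ge c\|x\|_1\text{ for all }x\text{ and all admissible }\Omega\}.$$

The price is a LASSO threshold that cannot be avoided. For example, expanding the square in (1) shows that every admissible regularizer returns $\hat x=0$ when $\|A^Ty\|_\infty<\lambda F$.

The OWL norm (Zeng and Figueiredo, 2014; Bogdan et al., 2015) is $\sum_kw_k|x|_{[k]}$, where both the weights and the magnitudes $|x|_{[k]}$ are in non-increasing order. Theorems 2.1 and 2.2 of Figueiredo and Nowak (2016) show that it is admissible for the complete graph with common radius $\min_k(w_k-w_{k+1})$. OSCAR is the special case

$$\lambda_1\|x\|_1+\lambda_2\sum_{i<j}\max\{|x_i|,|x_j|\},$$

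whose radius is $\lambda_2$.

### 1.2 Preview of the Main Results and Related Work

The main result, Theorem 2.2, computes $F$ in general. The next theorem collects two special cases.

**Theorem 1.1.** *Let $G$ be connected and $\Delta>0$.*

*(i) If all radii equal $\Delta$, then $F=\Delta(p-1)/2$, whatever the graph. Every admissible regularizer satisfies*

$$\Omega(x)\ \ge\ \Delta\sum_{1\le i<j\le p}\max\{|x_i|,|x_j|\}\tag{4}$$

*whenever the nonzero entries of $x$ have equal magnitudes. For every $x$, it is at least half of the right-hand side.*

*(ii) Let one edge have radius $\Delta$ and all other edges radius zero. Then $F=\Delta(p+1)/6$ on the complete graph, and $F=\Theta(\Delta p)$ on a square grid. On a chain, $F=\Theta(\Delta\log p)$ for the middle edge ($p$ even), and $F=\Theta(\Delta)$ for an end edge.*

The sum in (4) runs over all pairs, even if $G$ has only $p-1$ edges. On a chain, a price of order $p$ might be guessed from transitivity, since many small steps can link two orthogonal columns. That reasoning says nothing about a star, or about part (ii).

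Graph-based grouping penalties include the fused LASSO (Tibshirani et al., 2005), graph OSCAR (Yang et al., 2012), and the nonconvex penalty of Zhu et al. (2013). The optimal penalty found below belongs to the PACS family of Sharma et al. (2013), which allows a separate weight for each pair. These works analyse particular penalties, and Figueiredo and Nowak give sufficient conditions for a common radius. We know of no earlier characterization of the attainable radii.

Our proofs use repeated averaging along edges, a process studied by Häggström (2012) and Gollin et al. (2024), who bound the mass that can reach a given vertex. Chazelle (2011, 2018) bounds the total motion of much more general averaging systems, with bounds exponential in the number of agents. Two devices that we use have counterparts in his work: a potential summed over pairs, and a recursion that alternates one edge move with the relaxation of a block. Our contribution is a merging rule under which the resulting upper and lower bounds coincide on every weighted graph.

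The use of test problems to derive an inequality for $\Omega$ follows the converses of the representer theorem (Argyriou et al., 2009; Dinuzzo and Schölkopf, 2012).

## 2 Clustering with Prescribed Radii

### 2.1 A Single Pair

**Theorem 2.1.** *For a regularizer $\Omega$, the following are equivalent:*

*(a) $\Omega$ ties $\{i,j\}$ with sign $\sigma$ at radius $\Delta$ in problem (1);*

*(b) it does so in problem (2);*

*(c) for every $x\in\mathbb R^p$,*

$$\Omega(x)-\Omega(P^\sigma_{ij}x)\ \ge\ \Delta\,|x_i-\sigma x_j|/2.\tag{5}$$

*When these hold, strict inequality in (3) forces $\hat x_i=\sigma\hat x_j$ for every solution. Moreover, (c) already follows if (a) or (b) holds for the designs with unit-norm columns in which all pairs other than $\{i,j\}$ are orthogonal.*

By the last statement, nothing is gained by assuming that non-neighbours are uncorrelated. For $\sigma=1$, inequality (5) is the strong Schur convexity inequality for the one Pigou–Dalton transfer that equalizes $x_i$ and $x_j$.

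The usual local penalties fail this test. On a chain of four vertices, averaging the middle entries of $(4,3,2,1)$ changes neither the fused LASSO nor graph OSCAR. Hence neither ties the middle edge at any positive radius.

### 2.2 General Graphs

The following algorithm assigns a weight $\mu_{kl}=\mu_{lk}$ to every pair of vertices, adjacent or not. It maintains a partition of $[p]$ into *blocks*, initially singletons. For a block $U$ and $u\in U$, put

$$f_U(u)=\tfrac12\sum_{k\in U\setminus\{u\}}\mu_{uk}.$$

**Merging algorithm.** While there is more than one block:

1. Give each edge $\{u,v\}$ that joins different blocks $U\ni u$ and $V\ni v$ the score
$$\frac{2\big(\Delta_{uv}+f_U(u)+f_V(v)\big)}{|U|+|V|}.\tag{6}$$
2. Choose an edge with the largest score, and call that score $\mu$ the *level* of the merge.
3. Set $\mu_{kl}=\mu$ for all $k\in U$ and $l\in V$, and merge $U$ with $V$.

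The algorithm takes $O(p|E|)$ operations. At the end, put $f_i=f_{[p]}(i)$ and $f_*=\max_if_i$. For $\kappa\ge f_*$, define the *hierarchical OSCAR* penalty

$$H_\kappa(x)=\kappa\|x\|_1+\tfrac12\sum_{i<j}\mu_{ij}\big||x_i|-|x_j|\big|.\tag{7}$$

Equivalently,

$$H_\kappa(x)=\sum_i(\kappa-f_i)|x_i|+\sum_{i<j}\mu_{ij}\max\{|x_i|,|x_j|\}.\tag{8}$$

**Theorem 2.2.** *Let $G$ be connected, with arbitrary radii $\Delta_{ij}\ge0$.*

*(i) Every admissible regularizer satisfies, for all $x\in\mathbb R^p$, $t\in\mathbb R$ and $i\in[p]$,*

$$\Omega(x)\ge f_*\|x\|_1,\qquad\qquad\Omega(te_i)\ge\Omega(t\mathbf 1/p)+f_i|t|.\tag{9}$$

*(ii) For every positive $\kappa\ge f_*$, the function $H_\kappa$ is an admissible norm, and*

$$\kappa\|x\|_1\le H_\kappa(x)\le(\kappa+f_*)\|x\|_1,\qquad H_\kappa(\mathbf 1/p)=\kappa,\qquad H_\kappa(e_i)=\kappa+f_i.$$

*(iii) The price is $F=f_*$. Given $\alpha>0$, an admissible regularizer with $\alpha\|\cdot\|_1\le\Omega\le\beta\|\cdot\|_1$ exists if and only if*

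$$\beta\ \ge\ F+\max\{\alpha,F\}.\tag{10}$$

If $F>0$, it follows that $H_F$ is the smallest admissible regularizer at 1-sparse vectors and at vectors whose magnitudes are all equal. At any other vector, no admissible regularizer is less than half of $H_F$.

The theorem also identifies $f_i$ as the minimum of $\Omega(e_i)-\Omega(\mathbf 1/p)$ over admissible $\Omega$. In particular, $f_i$ does not depend on how equal scores are resolved. The second inequality in (9) uses only the sign $+1$, so $\beta-\alpha\ge F$ remains necessary if opposite columns are ignored.

Figueiredo and Nowak ask how the OWL weights should be chosen. Their error bound involves the ratio $\beta/\alpha=w_1/\bar w$, where $\bar w$ is the mean weight. For equal radii, $H_\kappa$ is ordinary OSCAR (see Section 2.4). Thus, for a given common radius and a given $\beta$, OSCAR minimizes this ratio among all admissible regularizers, on every connected graph.

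When only one radius is positive, the price is determined, up to a factor of three, by the growth of balls in the graph.

**Corollary 2.1.** *Let one edge have radius $\Delta>0$ and all others radius zero. Let $n_r$ be the number of vertices within graph distance $r$ of that edge, so that $n_0=2$, and put*

$$\pi_r=\prod_{l=0}^{r-1}\frac{n_l-1}{n_l+1},\qquad M=1+\sum_{r\ge1}(n_r-n_{r-1})\,\pi_r.$$

*Then $\Delta M/2\le F\le3\Delta M/2$.*

### 2.3 Proofs of Theorems 2.1 and 2.2

The first lemma replaces the directional derivatives used in the convex case.

**Lemma 2.1.** *Let $\hat x$ solve (1) or (2), and let $z\in\mathbb R^p$. Put $L=\|y\|_2\|A(\hat x-z)\|_2$ or $L=\|A(\hat x-z)\|_1$, respectively. Then $\lambda(\Omega(\hat x)-\Omega(z))\le L$. If equality holds, then $z$ is also a solution, except possibly in problem (1) with $y=0$.*

*Proof.* In (1) with $y=0$, we have $\Omega(\hat x)=0$, and the inequality is immediate. In the other cases, suppose that $L\le\lambda(\Omega(\hat x)-\Omega(z))$. It suffices to show that the loss increases by at most $L$ from $\hat x$ to $z$, since optimality of $\hat x$ then forces equality and makes $z$ optimal.

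For (2), this is the triangle inequality. For (1), put $r=\|y-A\hat x\|_2$ and $t=\|A(\hat x-z)\|_2$. Comparing $\hat x$ with $0$ gives

$$t\|y\|_2\le\lambda\Omega(\hat x)\le\tfrac12(\|y\|_2^2-r^2)\le\|y\|_2(\|y\|_2-r).$$

Hence $r+t\le\|y\|_2$, and the loss increases by at most $t(r+t/2)\le L$. □

*Proof (of Theorem 2.1).* By changing the sign of coordinate $j$, we may take $\sigma=1$. Write $P=P^{+}_{ij}$.

Assume (c) and (3). Let $\hat x$ be a solution, $z=P\hat x$, and $q=|\hat x_i-\hat x_j|/2$. Since $A(\hat x-z)=\pm q(a_i-a_j)$, Lemma 2.1 gives

$$L\le\lambda\Delta q\le\lambda(\Omega(\hat x)-\Omega(z))\le L.$$

So $z$ is a tied solution; in (1) with $y=0$, use the solution $0$ instead. If (3) is strict, the first inequality is strict unless $q=0$, so $\hat x$ itself is tied.

For the converses, put $d=(e_i-e_j)/\sqrt2$. For $\eta\in[0,1]$, let $A_\eta$ be the symmetric matrix with eigenvalue $\eta$ on $d$, eigenvalue $\sqrt{2-\eta^2}$ on $e_i+e_j$, and eigenvalue $1$ on the other $e_k$. Its columns have unit norm, and all pairs other than $\{i,j\}$ are orthogonal. Also,

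$$a_i-a_j=\eta(e_i-e_j),\qquad\|A_\eta h\|_2\ge\|Ph\|_2\ \text{ for all }h.$$

Fix $x$, and assume without loss of generality that $q=(x_i-x_j)/2\ge0$.

*(b) implies (c).* For small $\lambda$, take $\eta=\lambda\Delta/2$ and $y=A_\eta x$, so that (3) holds. A tied solution $z_\lambda$ satisfies

$$\|A_\eta(x-z_\lambda)\|_1+\lambda\Omega(z_\lambda)\le\lambda\Omega(x).$$

The first term is at least $\|Px-z_\lambda\|_2$, so $z_\lambda\to Px$ as $\lambda\to0$. That term is also at least $|(e_i-e_j)^TA_\eta(x-z_\lambda)|=\lambda\Delta q$. Hence $\Omega(z_\lambda)\le\Omega(x)-\Delta q$, and lower semicontinuity gives (5).

*(a) implies (c).* Suppose $\Delta>0$, fix $0<\Delta'<\Delta$, and take

$$\eta=\lambda^2,\qquad\tau=\Delta'/(\sqrt2\,\lambda),\qquad y=A_\eta Px+\tau d.$$

Then $\|y\|_2\|a_i-a_j\|_2\le2\lambda^2\|x\|_2+\lambda\Delta'$, so (3) holds for small $\lambda$. The loss at a tied solution $z_\lambda$ is at least $\frac12\|z_\lambda-Px\|_2^2+\frac12\tau^2$. The loss at $x$ is $\frac12(\tau-\sqrt2\,\eta q)^2$. Therefore

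$$\tfrac12\|z_\lambda-Px\|_2^2+\lambda\Omega(z_\lambda)\le\lambda\big(\Omega(x)-\Delta'q+\lambda^3q^2\big).$$

Letting $\lambda\to0$ and then $\Delta'\to\Delta$ gives (5). If $\Delta=0$, the same argument applies with $\eta=\tau=\Delta'=0$. □

The next lemma gives the lower bounds in Theorem 2.2. A transfer across one edge disturbs the two blocks it joins, and levelling those blocks again lowers $\Omega$ further. The numerator of (6) adds up these three effects.

**Lemma 2.2.** *Let the regularizer $\Omega$ satisfy (5) on every edge, with $\sigma=1$ and that edge's radius. Run any number of steps of the algorithm, choosing at each step any edge between different blocks, not necessarily one of largest score. Every block $B$ that occurs has the following properties.*

*(a) If $x=z+te_u$, where $u\in B$ and $z$ is constant on $B$, then*

$$\Omega(x)-\Omega(P_Bx)\ge f_B(u)|t|.$$

*(b) If $B$ was formed from $U$ and $V$ at level $\mu$, and $x$ equals $\xi$ on $U$ and $\zeta$ on $V$, then*

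$$\Omega(x)-\Omega(P_Bx)\ge\tfrac\mu2\,|U||V|\,|\xi-\zeta|.$$

*Proof.* Part (a) is trivial for singletons. Assume (a) for $U$ and $V$, merged along the edge $\{u,v\}$. We prove (b) and then (a) for $B=U\cup V$.

Given $x$ as in (b), put $q=(\xi-\zeta)/2$ and apply $P^+_{uv}$, $P_U$ and $P_V$ in turn. The first map adds $q(e_v-e_u)$. By (5) and the induction hypothesis, the three maps lower $\Omega$ by at least

$$\big(\Delta_{uv}+f_U(u)+f_V(v)\big)|q|=\tfrac\mu4|B|\,|\xi-\zeta|.$$

The new vector is again constant on $U$ and on $V$, with the same sum over $B$. The difference between its two values is $(1-\theta)(\xi-\zeta)$, where $\theta=|B|/(2|U||V|)\in(0,1]$.

Repeating the three maps gives a sequence converging to $P_Bx$. The guaranteed decreases sum to

$$\frac{\mu|B|\,|\xi-\zeta|}{4\theta}=\tfrac\mu2|U||V|\,|\xi-\zeta|.$$

Lower semicontinuity now gives (b).

For (a), let $x=z+te_k$ with, say, $k\in U$. Applying $P_U$ lowers $\Omega$ by at least $f_U(k)|t|$ and leaves a difference $t/|U|$ between the two blocks. By (b), applying $P_B$ lowers it by a further $\mu|V||t|/2$. The total is $f_B(k)|t|$. □

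The greedy choice is what makes these lower bounds attainable.

**Lemma 2.3.** *In the merging algorithm, successive levels are non-increasing, and every edge $\{i,j\}$ satisfies*

$$\mu_{ij}-\tfrac12\sum_{k\ne i,j}|\mu_{ik}-\mu_{jk}|\ \ge\ \Delta_{ij}.\tag{11}$$

*Proof.* Suppose $U$ and $V$ are merged at level $\mu$. An edge from $U$ to a third block $W$, with previous score $\mu'\le\mu$, gets the new score

$$\frac{(|U|+|W|)\mu'+|V|\mu}{|U|+|V|+|W|}\le\mu.$$

The same holds for edges leaving $V$, and other scores do not change. Thus the levels are non-increasing.

Now let $U\ni i$ and $V\ni j$ be the blocks whose merge first unites $i$ and $j$, and let $\mu=\mu_{ij}$ be its level. For $k\in U\setminus\{i\}$ we have $\mu_{ik}\ge\mu=\mu_{jk}$, and symmetrically for $k\in V\setminus\{j\}$. For $k\notin U\cup V$ we have $\mu_{ik}=\mu_{jk}$. The left-hand side of (11) therefore equals

$$\tfrac\mu2(|U|+|V|)-f_U(i)-f_V(j).$$

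This is at least $\Delta_{ij}$, because the score of $\{i,j\}$ at that step was at most $\mu$. □

*Proof (of Theorem 2.2).* **(i)** By Theorem 2.1, an admissible $\Omega$ satisfies (5) on every edge with both signs. The second inequality in (9) is Lemma 2.2(a) with $B=[p]$ and $z=0$.

We prove the first inequality for $x=t\mathbf 1$, $t\ge0$, before treating general $x$. Choose $u$ with $f_u=f_*$. Suppose the singleton $\{u\}$ is merged with the block $V$, along the edge $\{u,v\}$ and at level $\mu$. Put $B=V\cup\{u\}$. Starting from $t\mathbf 1$, make three moves.

1. Apply $P^-_{uv}$. This sets entries $u$ and $v$ to zero and lowers $\Omega$ by at least $\Delta_{uv}t$.
2. Apply $P_V$. By Lemma 2.2(a), this lowers $\Omega$ by at least $f_V(v)t$. The entries in $V$ now equal $t(1-1/|V|)$.
3. Apply $P_B$. By Lemma 2.2(b), this lowers $\Omega$ by at least $\mu(|V|-1)t/2$.

By (6), $\Delta_{uv}+f_V(v)=\mu(|V|+1)/2$. The total decrease is therefore at least $\mu|V|t=2f_B(u)t$, and the resulting vector is $t\mathbf 1-2tP_Be_u$.

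Next, apply Lemma 2.2(b) at each later merge of the block containing $u$. A merge with a block $W$ at level $\mu'$ lowers $\Omega$ by at least $\mu'|W|t$. Summing these decreases gives

$$\Omega(t\mathbf 1)\ge2f_*t+\Omega\big((1-2/p)\,t\mathbf 1\big).$$

Iterating, and using $\Omega\ge0$, gives $\Omega(t\mathbf 1)\ge f_*pt$.

For $x\ge0$, applying Lemma 2.2(b) at all the merges in order gives

$$\Omega(x)\ge\Omega(P_{[p]}x)\ge f_*\|x\|_1.$$

Composing $\Omega$ with sign changes of the coordinates preserves admissibility, so the bound holds for every $x$.

**(ii)** The coefficients in (8) are nonnegative, so $H_\kappa$ is a seminorm. By (7), it dominates $\kappa\|\cdot\|_1$ and has the stated values at $\mathbf 1/p$ and $e_i$. The upper bound follows from the triangle inequality.

It remains to verify (5) on an edge $\{i,j\}$. Since $H_\kappa$ is invariant under sign changes, we may take $\sigma=1$. Exchanging the roles of $i$ and $j$ and negating $x$ if necessary, we may also assume $x_i\ge|x_j|$.

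Suppose first that $x_j\ge0$, and put $q=(x_i-x_j)/2$. Averaging the two entries preserves $\|x\|_1$ and lowers the $\{i,j\}$ term of (7) by $\mu_{ij}q$. Fix $k\ne i,j$, and consider the quantities $\big|x_i-|x_k|\big|$ and $\big|x_j-|x_k|\big|$. Their sum does not increase, by convexity, and each changes by at most $q$. Hence the $\{i,k\}$ and $\{j,k\}$ terms together increase by at most $\frac12|\mu_{ik}-\mu_{jk}|q$. By (11), $H_\kappa$ falls by at least $\Delta_{ij}q$.

If $x_j<0$, first replace $(x_i,x_j)$ with $(x_i-|x_j|,0)$, which leaves $P^+_{ij}x$ unchanged. Both magnitudes fall by $|x_j|$. So no term of (8) increases, and its $\{i,j\}$ term falls by $\mu_{ij}|x_j|\ge\Delta_{ij}|x_j|$. The previous case gives a further decrease of $\Delta_{ij}(x_i-|x_j|)/2$. The total is $\Delta_{ij}(x_i-x_j)/2$, as required.

**(iii)** Part (i) gives $F\ge f_*$, and part (ii) gives $F\le\kappa$ for every positive $\kappa\ge f_*$. Hence $F=f_*$. If $\Omega$ is admissible and $\alpha\|\cdot\|_1\le\Omega\le\beta\|\cdot\|_1$, then (9), applied with $f_u=F$, gives

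$$\beta\ge\Omega(e_u)\ge F+\Omega(\mathbf 1/p)\ge F+\max\{\alpha,F\}.$$

Conversely, if (10) holds, take $H_\kappa$ with $\kappa=\max\{\alpha,F\}$. □

### 2.4 Proofs of Corollary 2.1 and Theorem 1.1

*Proof (of Corollary 2.1).* The distinguished edge is merged first, at level $\Delta$. From then on, edges leaving its block have positive scores, while edges between singletons have score zero. The block therefore grows one vertex at a time.

Number the vertices in order of arrival. Let $\mu_k$ be the level at which $k$ arrives, with $\mu_1=\mu_2=\Delta$, so that $\mu_{kl}=\mu_{\max\{k,l\}}$. The levels are non-increasing, so within the current block $U$, the value $f_U(u)$ is non-increasing in $u$. We may thus always choose an edge from the earliest vertex that has a neighbour outside $U$. This is breadth-first search.

A vertex $k$ at distance $r\ge1$ satisfies $n_{r-1}<k\le n_r$ and is attached to a vertex $u$ at distance $r-1$. Formula (6) reads

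$$k\mu_k=\sum_{l<k,\ l\ne u}\mu_{\max\{l,u\}}.\tag{12}$$

Each of the $k-2$ terms is at most $\mu_u$. The $n_{r-1}-1$ terms with $l\le n_{r-1}$ are at least $\mu_{n_{r-1}}$, and the other $k-1-n_{r-1}$ terms are at least $\mu_k$. Consequently,

$$\frac{n_{r-1}-1}{n_{r-1}+1}\,\mu_{n_{r-1}}\ \le\ \mu_k\ \le\ \frac{n_r-1}{n_r+1}\,\mu_u.$$

Induction on $r$ gives $\pi_r\Delta\le\mu_k\le3\pi_{r+1}\Delta\le3\pi_r\Delta$. The claim follows from $F=f_1=\frac12\sum_{k\ge2}\mu_k$. □

*Proof (of Theorem 1.1).* **(i)** If all earlier levels equal $\Delta$, then $f_U(u)=\Delta(|U|-1)/2$, and every score (6) equals $\Delta$. Thus every order of merging gives $\mu_{kl}=\Delta$ for all pairs. It follows that $F=\Delta(p-1)/2$ and that $H_F$ is the right-hand side of (4). Theorem 2.2 gives $\Omega\ge F\|\cdot\|_1\ge H_F/2$.

Number the vertices so that every initial segment is connected, and merge them in that order. For each $m\le p$, Lemma 2.2(b) gives

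$$\Omega(x)-\Omega(P_{[m]}x)\ \ge\ \frac\Delta2\sum_{k=2}^m\Big|\sum_{l<k}(x_k-x_l)\Big|.\tag{13}$$

To prove (4), we may change signs so that $x\in\{0,t\}^p$ with $t>0$. The nonzero terms of each inner sum then have the same sign. Taking $m=p$, and using $\Omega(P_{[p]}x)\ge F\|x\|_1$, gives $\Omega(x)\ge H_F(x)$.

**(ii)** On the complete graph, (12) holds with $u=1$ and gives $\mu_k=\Delta/3$ for all $k\ge3$. Hence $F=\Delta(p+1)/6$.

The other cases follow from Corollary 2.1. On the $m\times m$ grid, $n_r\ge(r+1)(r+2)/2$ for $r<m$, and all distances are below $2m$. So $\sum_{r<2m}1/n_r\le3$. Since $(n-1)/(n+1)\ge e^{-4/n}$ for $n\ge2$, every $\pi_r$ that contributes to $M$ lies in $[e^{-12},1]$, and $M=\Theta(p)$.

For the middle edge of a chain, $n_r=2r+2$ and $\pi_r=1/(2r+1)$ for $r<p/2$, so $M=\Theta(\log p)$. For an end edge, $n_r=r+2$ and $\pi_r=2/((r+1)(r+2))$ for $r\le p-2$, so $1\le M<2$. □

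## 3 Error Bounds

We use the correlated design model of Figueiredo and Nowak (2016). Let $A=BC$, where $B\in\mathbb R^{n\times r}$ has independent $\mathcal N(0,1)$ entries and $C\in\mathbb R^{r\times p}$ is fixed, with columns of Euclidean norm at most one. We observe $y=Ax^\star+\nu$, where $x^\star$ is $s$-sparse and $\|\nu\|_1\le n\varepsilon$.

We solve (2) with $\lambda=n$, so that the radii refer to the mean absolute differences $\|a_i\pm a_j\|_1/n$. This is only a normalization, since $\lambda$ can be absorbed into the regularizer and its radii.

### 3.1 Upper and Lower Bounds

**Theorem 3.1.** *Let $F$ be the price of the radii, $\tau=2\sqrt{2\log(2p)/n}$, and $\hat x$ a solution of (2) with $\lambda=n$.*

*(i) For the admissible norm $H_\kappa$ with $\kappa=\max\{F,\tau\}$,*

$$\mathbb E\|C(\hat x-x^\star)\|_2\le\sqrt{8\pi}\,\Big(\varepsilon+(2F+\tau)\sqrt s\,\|x^\star\|_2\Big).$$

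*(ii) Let $F>0$, $C=I$ and $\nu=0$, and let $x^\star$ have exactly $s$ nonzero entries, all of the same magnitude. For every admissible regularizer and every $n$,*

$$\mathbb E\|\hat x-x^\star\|_2\ge\Big(1-\frac{\sqrt{2/\pi}}{F\sqrt s}\Big)\|x^\star\|_2.$$

If $F\sqrt s$ is small, $O(s\log p)$ samples therefore give a small relative error, up to the noise level. If $F\sqrt s\ge2$, the expected relative error in (ii) exceeds one half for every sample size. In particular, the largest common radius compatible with estimating all $s$-sparse signals has order $1/(p\sqrt s)$, on every connected graph. On the complete graph and the square grid, the order is the same when only one edge has a positive radius.

### 3.2 Proof of Theorem 3.1

Given Theorem 2.2, part (i) follows by the method of Vershynin (2014) and Figueiredo and Nowak (2016). Define

$$Z=\sup_{\|u\|_1\le1}\Big(\sqrt{2/\pi}\,\|Cu\|_2-\tfrac1n\|Au\|_1\Big).$$

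Let $b_l^T$ be the rows of $B$, and let $\epsilon_l$ be independent random signs. We have $\mathbb E|b_l^TCu|=\sqrt{2/\pi}\,\|Cu\|_2$. We use symmetrization, followed by the contraction inequality

$$\mathbb E\sup_{t\in T}\sum_l\epsilon_l|t_l|\le\mathbb E\sup_{t\in T}\sum_l\epsilon_lt_l,$$

which holds for bounded $T\subset\mathbb R^n$ (Ledoux and Talagrand, 1991, Section 4.2). With $g\sim\mathcal N(0,I_r)$, this gives

$$\mathbb EZ\le\frac2n\,\mathbb E\sup_{\|u\|_1\le1}\sum_l\epsilon_lb_l^TCu=\frac2{\sqrt n}\,\mathbb E\|C^Tg\|_\infty\le\tau.$$

Put $h=\hat x-x^\star$ and $R=\varepsilon+(\kappa+F)\|x^\star\|_1$. Optimality of $\hat x$ and Theorem 2.2(ii) give

$$\tfrac1n\|A\hat x-y\|_1+\kappa\|\hat x\|_1\le R.$$

Hence $\|Ah\|_1/n\le2R$ and $\|h\|_1\le2R/\kappa$, so

$$\sqrt{2/\pi}\,\|Ch\|_2\le\tfrac1n\|Ah\|_1+Z\|h\|_1\le2R(1+Z/\kappa).$$

Part (i) follows by taking expectations, since $\mathbb EZ\le\kappa\le F+\tau$ and $\|x^\star\|_1\le\sqrt s\,\|x^\star\|_2$.

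For (ii), comparing $\hat x$ with $0$ gives $nF\|\hat x\|_1\le n\Omega(\hat x)\le\|y\|_1$. Thus $\mathbb E\|\hat x\|_1\le\sqrt{2/\pi}\,\|x^\star\|_2/F$. The Cauchy–Schwarz inequality on the support of $x^\star$ gives

$$\|\hat x-x^\star\|_2\ge\frac{\|x^\star\|_1-\|\hat x\|_1}{\sqrt s}=\|x^\star\|_2-\frac{\|\hat x\|_1}{\sqrt s}.$$

Taking expectations completes the proof. □

## 4 Conclusion

Any prescription of clustering radii on a connected graph forces a definite amount of $\ell_1$ shrinkage. A greedy algorithm computes that amount, and a hierarchical version of OSCAR attains it. Nonconvexity does not lower the price. For equal radii, neither does restricting the guarantee to a sparse connected graph.

These conclusions concern a fixed regularizer and a guarantee valid for all data, as in the OWL clustering theorems. They do not cover procedures that inspect the design and then impose ties. We leave open the price of a guarantee that need only hold with high probability under a model for the signal.

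## Appendix A: From Pairs to Groups

In sum-of-norms clustering, larger groups fuse at larger diameters (Panahi et al., 2017). Inequality (13) shows that a similar effect holds for every regularizer with a pairwise guarantee, even when no two columns of the group satisfy (3).

**Theorem A.1.** *Let $S\subseteq[p]$ have $m\ge2$ elements. Suppose that $\Omega$ ties the edges of a connected graph on $S$ with sign $+1$ at radius $\Delta>0$. Put $\gamma=1/2$ if that graph has a Hamiltonian path, and $\gamma=1/9$ otherwise. If*

$$\|y\|_2\max_{i,j\in S}\|a_i-a_j\|_2<\gamma\,m\,\lambda\Delta,$$

*then every solution of (1) is constant on $S$. The same holds for (2) if $\max_{i,j\in S}\|a_i-a_j\|_1<\gamma m\lambda\Delta$.*

*Proof.* For $x\in\mathbb R^p$, put $h=x-P_Sx$ and $D=\Omega(x)-\Omega(P_Sx)$. The entries of $h$ sum to zero, so in any norm

$$\|Ah\|\le\tfrac12\|h\|_1\max_{i,j\in S}\|a_i-a_j\|.$$

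By Lemma 2.1, it suffices to prove that $D\ge\gamma m\Delta\|h\|_1/2$. Identify $S$ with $[m]$. The derivation of (13) used only the sign $+1$ and edges inside $[m]$, so it applies here.

If there is a Hamiltonian path, apply (13) along it in both directions and average. The triangle inequality gives

$$D\ge\frac\Delta4\sum_{k=1}^m\Big|\sum_{l\in[m]}(x_k-x_l)\Big|=\frac{m\Delta}4\|h\|_1.$$

In general, take any numbering with connected initial segments. Let $\bar x_k$ be the mean of the first $k$ entries, and put $d_k=|x_{k+1}-\bar x_k|$. Then (13) says that $D\ge\frac\Delta2\sum_kkd_k$. Since $|\bar x_{k+1}-\bar x_k|=d_k/(k+1)$, we have

$$|h_{l+1}|\le\frac{l\,d_l}{l+1}+\sum_{k=l+1}^{m-1}\frac{d_k}{k+1}.$$

Summing over $l\ge k_0$, for any $k_0\ge1$, gives

$$\sum_{l>k_0}|h_l|\le\sum_{k=k_0}^{m-1}\frac{2k-k_0}{k+1}\,d_k\le\sum_{k=k_0}^{m-1}\frac{k}{k_0}\,d_k\le\frac{2D}{\Delta k_0}.\tag{14}$$

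Take a spanning tree and a vertex $c$ whose removal leaves components of size at most $m/2$. Grouping these components splits the tree into two subtrees that share only $c$ and have sizes $k_1,k_2\ge m/3$. Apply (14) twice, numbering one subtree first and then the other. Since $k_1+k_2=m+1$ and $|h_c|\le\|h\|_1/2$,

$$\tfrac12\|h\|_1\le\sum_{l\ne c}|h_l|\le\frac{2D}\Delta\Big(\frac1{k_1}+\frac1{k_2}\Big)\le\frac{9D}{m\Delta}.\qquad\square$$

## References

A. Argyriou, C. Micchelli, and M. Pontil. When is there a representer theorem? Vector versus matrix regularizers. *Journal of Machine Learning Research*, 10:2507–2529, 2009.

M. Bogdan, E. van den Berg, C. Sabatti, W. Su, and E. Candès. SLOPE – adaptive variable selection via convex optimization. *Annals of Applied Statistics*, 9:1103–1140, 2015.

H. Bondell and B. Reich. Simultaneous regression shrinkage, variable selection, and supervised clustering of predictors with OSCAR. *Biometrics*, 64:115–123, 2008.

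B. Chazelle. The total s-energy of a multiagent system. *SIAM Journal on Control and Optimization*, 49:1680–1706, 2011.

B. Chazelle. A sharp bound on the s-energy and its applications to averaging systems. arXiv:1802.01207, 2018.

F. Dinuzzo and B. Schölkopf. The representer theorem for Hilbert spaces: a necessary and sufficient condition. In *Advances in Neural Information Processing Systems 25*, 2012.

M. Figueiredo and R. Nowak. Ordered weighted ℓ₁ regularized regression with strongly correlated covariates: Theoretical aspects. In *Proceedings of AISTATS*, 2016.

J. P. Gollin, K. Hendrey, H. Huang, T. Huynh, B. Mohar, S. Oum, N. Yang, W.-H. Yu, and X. Zhu. Sharing tea on a graph. arXiv:2405.15353, 2024.

O. Häggström. A pairwise averaging procedure with application to consensus formation in the Deffuant model. *Acta Applicandae Mathematicae*, 119:185–201, 2012.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

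A. Panahi, D. Dubhashi, F. Johansson, and C. Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. In *Proceedings of ICML*, 2017.

D. Sharma, H. Bondell, and H. Zhang. Consistent group identification and variable selection in regression with correlated predictors. *Journal of Computational and Graphical Statistics*, 22:319–340, 2013.

R. Tibshirani, M. Saunders, S. Rosset, J. Zhu, and K. Knight. Sparsity and smoothness via the fused lasso. *Journal of the Royal Statistical Society (B)*, 67:91–108, 2005.

R. Vershynin. Estimation in high dimensions: A geometric perspective. arXiv:1405.5103, 2014.

S. Yang, L. Yuan, Y.-C. Lai, X. Shen, P. Wonka, and J. Ye. Feature grouping and selection over an undirected graph. In *Proceedings of KDD*, 2012.

X. Zeng and M. Figueiredo. Decreasing weighted sorted ℓ₁ regularization. *IEEE Signal Processing Letters*, 21:1240–1244, 2014.

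Y. Zhu, X. Shen, and W. Pan. Simultaneous grouping pursuit and feature selection over an undirected graph. *Journal of the American Statistical Association*, 108:713–725, 2013.
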